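# Remote Estimation Games with Random Walk Processes: A Short Proof of the Stackelberg Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the remote estimation game of Dokme, Velicheti, Bastopcu and Başar, two players track each other's random walks, and a sample taken by either one discloses both states. For policies that sample with a constant probability, those authors characterized the Stackelberg equilibrium (SE) by a case analysis over three best-response regions and the signs of two parameters. We give a shorter proof for the same policy class. It uses the minimizer of $a/x+x$ once for each player, together with one chord inequality that does not involve the leader's preferences. The proof also reduces their three equilibrium candidates to two and shows that at most one player samples in any SE. Explicit thresholds decide between the two candidates.

## 1. Introduction

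Monitoring a remote system is costly, and in an adversarial setting it can also expose the monitor. A defender who probes an attacker, for instance, may give away its own state. The sampling rate then becomes a strategic choice, since each side learns from the samples of the other.

Without an opponent, the trade-off between accuracy and sampling effort is well studied. Yates et al. (2021) survey its treatment through the age of information, and Yun et al. (2018) consider the tracking of a random walk with costly updates. Dokme et al. (2024) add an opponent and information leakage, and find the SE among constant sampling probabilities. Each player's preferences reduce to one real number, $K_1$ for the leader and $K_2$ for the follower. Their main result (Theorem 7) locates the SE among three candidates when $K_2\ge0$, and their Theorem 2 covers $K_2\le 0$.

Their proof of Theorem 7 is the only one we know. It computes the follower's best response on three regions and substitutes each piece into the leader's cost. Three lemmas then minimize the pieces, two of them by separate arguments for the two signs of $K_1$.

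We work instead with the probability that *somebody* samples. In this variable, the follower's problem has the same form as that of a leader who samples alone. It remains to exclude commitments under which both players sample. We do so in one step: such a commitment gives the same estimation errors as a suitable average of two extreme commitments, but at a higher sampling cost. Because the errors are matched exactly, the value of $K_1$ is irrelevant.

Several ingredients have precedents. Treating the total as a player's decision variable is standard for public goods (Bergstrom et al., 1986). The alternative between free-riding and providing alone appears in the sequential contribution game of Varian (1994). That analysis does not cover the present game, in which contributions are not additive and the leader may dislike the common good. The convexity of $(1-p)^{-1/2}$ is already used by Dokme et al. (2024, Lemma 6), on their middle region when $K_1<0$, and our treatment of a leader who samples alone is the computation in their Lemma 5. Our contribution is the comparison that handles the other two regions and all $K_1$ together. No result from these works is assumed below.

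Section 2 recalls the game, and Section 3 derives its costs. Section 4 proves the characterization. Section 5 evaluates four examples, and Section 6 concludes.

## 2. System Model

We use the model of Dokme et al. (2024). Player $P_i$, $i=1,2$, has the state
$$x_i(t+1)=x_i(t)+w_i(t).$$
The increments are independent, and $w_i(t)$ takes the values $1,0,-1$ with probabilities $\alpha_i,\,1-2\alpha_i,\,\alpha_i$, where $0<\alpha_i<1/2$. Both initial states are known.

In each slot, $P_i$ samples with a fixed probability $p_i\in[0,1]$, independently of everything else, and pays $c_i>0$ per sample. If at least one player samples, both players learn both current states. The opponent's estimate $\hat x_i(t)$ is the last disclosed value of $x_i$, and we write $e_i(t)=\mathbb E[(x_i(t)-\hat x_i(t))^2]$.

With $-i$ denoting the other player and $\alpha$ the weight on privacy, $P_i$ minimizes
$$J_i(p_1,p_2)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\big(e_{-i}(t)-\alpha e_i(t)+c_ip_i\big).\tag{1}$$
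We set $K_i=2(\alpha_{-i}-\alpha\alpha_i)/c_i$, which may have either sign.

## 3. Average Estimation Error Analysis

In each slot the states are disclosed with probability
$$q=p_1+(1-p_1)p_2.$$
A disclosure resets the error to zero. Otherwise the error gains an independent increment of mean zero and variance $2\alpha_i$. Hence
$$e_i(t+1)=(1-q)\big(e_i(t)+2\alpha_i\big),\qquad e_i(0)=0.$$
Recursions of this kind are familiar from filtering with intermittent observations (Sinopoli et al., 2004). For $q>0$, the solution converges to $2\alpha_i(1/q-1)$, so
$$J_i(p_1,p_2)=c_i\left(\frac{K_i}{q}+p_i-K_i\right).\tag{2}$$
For $q=0$, the summand in (1) is $c_iK_it$. Thus (2) remains valid if $a/0$ is read as $+\infty$, $0$ or $-\infty$ for $a>0$, $a=0$ or $a<0$, respectively. We keep this convention throughout. In effect, $P_i$ minimizes $K_i/q+p_i$.

## 4. Equilibrium Characterization

**Definition 1.** Let $BR(p)$ be the minimizer of $J_2(p,\cdot)$ on $[0,1]$, which Lemma 2 shows to be unique. The pair $(p^*,BR(p^*))$ is an SE, with $P_1$ leading, if $p^*$ minimizes $J_1(p,BR(p))$ over $p\in[0,1]$.

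Write $a^+=\max\{a,0\}$. For any real $a$, the function $a/x+x$ has derivative $1-a/x^2$. On $x\ge 0$ it therefore decreases strictly up to $\sqrt{a^+}$ and increases strictly afterwards. For $0\le \ell\le1$, its unique minimizer on $[\ell,1]$ is
$$m(a,\ell)=\min\big\{\max\{\sqrt{a^+},\ell\},1\big\}.\tag{3}$$

If $K_2>0$, let $b=\tfrac12\big(\sqrt{K_2^2+4K_2}-K_2\big)\in(0,1)$ be the positive root of $b^2=K_2(1-b)$. If $K_2\le0$, let $b=0$. In both cases, for $p\in[0,1]$,
$$K_2(1-p)\le p^2\iff p\ge b.\tag{4}$$
Finally, put
$$s=m(K_2,0),\qquad \bar p=m(K_1,b).$$

We first find the disclosure probability that the follower selects.

**Lemma 2.** *For every $p\in[0,1]$ the best response is unique, and the resulting disclosure probability is*
$$Q(p)=m\big(K_2(1-p),\,p\big).$$
*In particular, $BR(0)=s$, and $BR(p)=0$ for $p\ge b$.*

**Proof:** For $p<1$, choosing $p_2\in[0,1]$ amounts to choosing $q\in[p,1]$, and
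$$(1-p)\left(\frac{K_2}{q}+p_2\right)=\frac{K_2(1-p)}{q}+q-p.$$
So (3) gives uniqueness and the formula. At $p=0$ we have $q=p_2$, whence $BR(0)=s$. For $b\le p<1$, (4) gives $Q(p)=p$, that is, $BR(p)=0$. For $p=1$ we have $q=1$ and $J_2=c_2p_2$, so again $BR(p)=0$. $\blacksquare$

By (2), the leader minimizes
$$F(p)=\frac{K_1}{Q(p)}+p.$$
The next lemma is the main step.

**Lemma 3.** *If $0<p<b$, then $F(p)>\min\{F(0),F(b)\}$.*

**Proof:** Since $b>0$, we have $K_2>0$. On $[0,b]$, Lemma 2 and the definition of $b$ give
$$h(x):=\frac1{Q(x)}=\max\left\{1,\ \frac1{\sqrt{K_2(1-x)}}\right\}.$$
As a maximum of two convex nondecreasing functions, $h$ is convex and nondecreasing. It is not affine, because $h(b)=1/b>1$ and so near $b$ it equals the second function, which is strictly convex. Hence $h$ lies strictly below its chord inside the interval:
$$h(0)\le h(p)<h(0)+\frac pb\big(h(b)-h(0)\big).$$
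Thus $h(p)=(1-\lambda)h(0)+\lambda h(b)$ for some $\lambda\in[0,p/b)$. Multiplying by $K_1$ and adding $p$ gives
$$F(p)=(1-\lambda)F(0)+\lambda F(b)+(p-\lambda b),\tag{5}$$
and the last term is positive. $\blacksquare$

We can now state the characterization. Parts (a) and (b) are Theorems 2 and 7 of Dokme et al. (2024), who write $p_1^U$ for $b$.

**Theorem 4.** *For all real $K_1$ and $K_2$, the SEs in constant sampling probabilities are exactly the minimizers of $J_1$ over*
$$\mathcal C=\{(0,s),\ (\bar p,0)\}.$$
*In particular, an SE exists, at most one player samples in any SE, and the following hold.*

*(a) If $K_2\le0$, the unique SE is $\big(\min\{\sqrt{K_1^+},1\},\,0\big)$.*

*(b) If $K_2\ge0$, let $p^L=\max\{0,1-1/K_2\}$, which is $0$ for $K_2=0$. The SEs are the minimizers of $J_1$ over $\mathcal A$ when $K_1<0$, and over $\mathcal B$ when $K_1\ge0$, where*
$$\mathcal A=\big\{(0,BR(0)),\ (p^L,BR(p^L)),\ (b,BR(b))\big\},$$
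$$\mathcal B=\big\{(0,BR(0)),\ (p^L,BR(p^L)),\ (\min\{\max\{\sqrt{K_1},b\},1\},\,0)\big\}.$$

**Proof:** On $[b,1]$, Lemma 2 gives $F(p)=K_1/p+p$, whose unique minimizer there is $\bar p$ by (3). On $(0,b)$, Lemma 3 gives
$$F(p)>\min\{F(0),F(b)\}\ge\min\{F(0),F(\bar p)\}.$$
So every commitment other than $0$ and $\bar p$ is strictly worse than one of these two. Their best responses are $s$ and $0$, which proves the first assertion.

In (a) we have $b=0$, so $\bar p=m(K_1,0)$ is the unique minimizer of $F$ on all of $[0,1]$. In (b), note that $\bar p=b$ when $K_1<0$. The relevant set, $\mathcal A$ or $\mathcal B$, therefore contains $\mathcal C$ and hence every SE. It consists of pairs $(p,BR(p))$, so the minimizers of $J_1$ over it are exactly the SEs. $\blacksquare$

This completes the proof of the original characterization. With only two candidates left, we can go further and compare them in closed form.

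**Corollary 5.** *Let $K_2>0$, so that $s=\min\{\sqrt{K_2},1\}$, and set*
$$\underline K=-\frac{sb^2}{s-b},\qquad
\overline K=\begin{cases}4K_2,& K_2\le 1/4,\\ s/(1-s),& 1/4<K_2<1,\\ +\infty,& K_2\ge1.\end{cases}$$
*If $K_1\notin\{\underline K,\overline K\}$, the SE is unique and equals*
$$\begin{cases}(b,0),& K_1<\underline K,\\ (0,s),& \underline K<K_1<\overline K,\\ (\min\{\sqrt{K_1},1\},0),& K_1>\overline K.\end{cases}$$
*If $K_1$ equals a threshold, the SEs are the pairs from the two adjacent cases.*

**Proof:** Since $b<1$ and $b^2<K_2$, we have $b<s$ and $\underline K<0<\overline K$. On $[b,1]$ let
$$D(p)=F(p)-F(0)=p+K_1\left(\frac1p-\frac1s\right).$$
By Theorem 4, the sign of $D(\bar p)=\min D$ decides between the candidates. A positive sign selects $(0,s)$, a negative sign selects $(\bar p,0)$, and zero gives a tie.

If $K_1\le0$, then $\bar p=b$, and $D(b)=(1/b-1/s)(K_1-\underline K)$ has the sign of $K_1-\underline K$.

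If $K_1>0$, then $D>0$ on $[b,s]$, which settles the case $s=1$. For $s<1$ and $p=s+x$ with $0<x\le1-s$, the sign of $D(p)$ is that of
$$\frac{sp^2}{p-s}-K_1=s\left(\frac{s^2}{x}+x+2s\right)-K_1.$$
This expression is smallest at $x=\min\{s,1-s\}$, where it equals $\overline K-K_1$. Hence $\min D$ has the sign of $\overline K-K_1$. When $\min D\le0$, we must have $\bar p>s>b$, and so $\bar p=\min\{\sqrt{K_1},1\}$. $\blacksquare$

For $K_2\ge1$ we get $\underline K=-b^2/(1-b)=-K_2$. In that range, $(0,1)$ is therefore the unique SE exactly when $K_1+K_2>0$. This extends Corollary 8 of Dokme et al. (2024), which assumes $K_1>0$ and $K_2>1$.

## 5. Numerical Results

As an illustration, we evaluate the formulas on the four examples in Fig. 2 of Dokme et al. (2024), with $c_1=1$. Values are rounded to three decimals.

| $K_1$ | $K_2$ | $\underline K$ | $\overline K$ | $J_1(0,s)$ | $J_1(\bar p,0)$ | SE |
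|---|---|---|---|---|---|---|
| $1$ | $1.25$ | $-1.25$ | $\infty$ | $0$ | $1$ | $(0,1)$ |
| $1$ | $0.1$ | $-0.501$ | $0.4$ | $2.162$ | $1$ | $(1,0)$ |
| $-0.5$ | $1.25$ | $-1.25$ | $\infty$ | $0$ | $0.394$ | $(0,1)$ |
| $-2$ | $1.25$ | $-1.25$ | $\infty$ | $0$ | $-0.394$ | $(0.656,0)$ |

All four equilibria agree with those reported there. The change between the last two rows takes place at exactly $K_1=-1.25$.

## 6. Discussion and Conclusion

Identity (5) explains why the players never share the sampling. Suppose that the leader replaces a commitment $p\in(0,b)$ by a single public coin toss, made before the follower responds, which selects $b$ with probability $\lambda$ and $0$ otherwise. Both estimation errors are affine in $1/q$, so their expectations do not change. The leader's expected sampling rate, however, falls from $p$ to $\lambda b$. The toss is thus better than $p$ however the leader weighs accuracy against privacy, and so one of its two outcomes is better as well.

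This comparison, together with the minimization of $a/x+x$, gives the whole characterization. It needs neither the interior formula for $BR$ nor a split on the sign of $K_1$, and the breakpoint $p^L$ appears only to restate the original theorem. Like that theorem, our results concern constant sampling probabilities. They do not address policies that depend on the age of information or on the realized states.
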